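# Optimal control with a weak harmonic trap: a dissipation floor at low temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stiff trap can carry a Brownian particle over an energy barrier for little more than the cost of viscous drag. We determine the minimum dissipation when the stiffness is capped below the curvature of the barrier. We treat overdamped dynamics without feedback, to leading order in large inverse temperature $\beta$. The landscape is smooth and of any dimension, with bounded curvature and a softest mode that is separated from the others and loses stability transversally. For durations of order $\ln\beta$, the minimum is the value of an explicit deterministic variational problem. For much longer durations, up to $\exp[o(\beta/\ln\beta)]$, it is $[2\Lambda+o(1)]/\ln\beta$ regardless of duration, where $\Lambda$ sums squared lengths of the unstable regions that must be crossed. A harmonic trap attains these values, and no potential with the same curvature limits does better. For harmonic traps and simple barriers in one dimension, each barrier contributes until its Kramers time at coexistence. Before that time, monotonic pulling at fixed stiffness dissipates an amount bounded away from zero.

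*Introduction.*—An optical trap that unfolds a DNA hairpin, or a magnetic trap that turns F$_1$-ATPase, has a maximum stiffness. If a barrier is more sharply curved than the trap, no trap setting can hold the system on top of it. The system must be carried across before it falls off, or left to hop across thermally. Here we find the least dissipation with which such a crossing can be made at low temperature.

With unrestricted control of the potential, minimum dissipation is an optimal-transport problem, and the cost is inversely proportional to the duration [1]. Blaber and Sivak [2] used a Gaussian approximation to show that the center and stiffness of a strong harmonic trap suffice to approach this cost on a general landscape. Their simulations also showed where the approximation fails: for a weak trap driven slowly, the distribution splits and the efficiency drops.

Less is known in that regime. Exact solutions exist for a harmonic trap with no landscape [3], including under stiffness bounds [4]. With a landscape, there are expansions for slow [5] and fast [6,7] driving, and approximate schemes for intermediate speeds [8,9]. Zhong and DeWeese [10] derived optimality equations for limited control. Solving them numerically for a tilted double well, they found that the optimal force can be non-monotonic. These works do not give the minimum over all protocols in closed form when the duration lies between the relaxation time within a well and the hopping time between wells.

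The dynamical mechanism behind our results is known. Weak noise expels a system from an unstable state in a time logarithmic in the noise strength [11,12]. For a double well with a *prescribed* mean trajectory, Herrmann, Niethammer, and Velázquez [13] used formal asymptotics to identify both this logarithmic time scale and the Kramers time scale.

We optimize over all protocols, including those that split the distribution, oscillate rapidly, or make many attempts at a crossing. Under assumptions (H1)–(H3) below, the stiffness cap acts at low temperature as a budget on the amplification of noise, Eq. (4). The budget imposes a minimum crossing speed, and hence a floor on dissipation (Theorem 1). For harmonic traps and simple barriers in one dimension, we find exactly when thermal activation removes the floor (Theorem 2). We then evaluate these results for the rotary motor of Ref. [2].

*Minimum-dissipation control at bounded stiffness.*—Fix units in which the mobility is one, and write $\epsilon=k_{\rm B}T=1/\beta$ and $L=\ln\beta$. During a protocol of duration $\tau$, the position $X_t\in\mathbb R^d$ obeys

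$$dX_t=-\nabla U_t(X_t)\,dt+\sqrt{2\epsilon}\,dB_t,\qquad U_t=V+V_{{\rm trap},t},\tag{1}$$

where $V$ is the static landscape.

Let $\mathcal K$ be the convex set of symmetric matrices whose eigenvalues lie in $[k_-,k]$ and differ from one another by at most $\kappa$. Taking $\kappa=0$ allows only isotropic traps, and taking $\kappa=k-k_-$ allows any anisotropy. A protocol is *admissible* if the Hessian of $V_{{\rm trap},t}$ lies in $\mathcal K$ at every position and time. It is *harmonic* if, in addition,

$$V_{{\rm trap},t}(x)=\tfrac12x^\top K_tx-f_t\cdot x .$$

Up to a constant, this is a trap with stiffness $K_t$ and center $\lambda_t=K_t^{-1}f_t$.

Protocols are deterministic and may depend on $\beta$. Each is smooth between finitely many jumps, with bounded derivatives of its Hessian. We impose no common bound on forces or on rates of change.

The initial and final traps are fixed admissible harmonic traps. Their total potentials $U_{\rm i}$ and $U_{\rm f}$ have unique, nondegenerate global minima at $x_{\rm i}$ and $x_{\rm f}$. The system starts in equilibrium. With $p_t$ the density and $v=-\nabla(U_t+\epsilon\ln p_t)$ the mean local velocity, the excess work has the standard decomposition

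$$W_{\rm ex}\equiv W-\Delta F=Q+\epsilon D_{\rm KL}(p_\tau\|\pi_{\rm f}),\qquad Q=\int_0^\tau\sigma_t\,dt,\qquad\sigma_t=\langle|v|^2\rangle_t .\tag{2}$$

Here $\pi_{\rm f}$ is the final equilibrium distribution and $\beta Q$ is the entropy production.

Let $h_1(x)\le h_2(x)\le\cdots$ be the eigenvalues of the Hessian of $V$. The *instability rate*

$$a(x)=-h_1(x)-k\tag{3}$$

is the growth rate of small displacements in the stiffest allowed trap. We assume the following for some $g>0$.

- **(H1)** $V$ is smooth, its derivatives of each order $\ge2$ are bounded, and $(x-y)\cdot[\nabla V(x)-\nabla V(y)]+k_-|x-y|^2\ge g|x-y|^2-1/g$.
- **(H2)** The *gap inequality* $h_2-h_1\ge\kappa+g$ holds wherever $a\ge-g$.
- **(H3)** $|\nabla a|\ge g$ wherever $|a|\le g$.

Assumption (H1) covers smooth tilted periodic landscapes when $k_->0$. Assumption (H2) is void for $d=1$. For isotropic traps it says that the softest mode is uniformly nondegenerate where it is unstable or nearly so.

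Call the connected components of $\{a<0\}$ *phases*. Each of $x_{\rm i}$ and $x_{\rm f}$ lies in a phase. Define

$$\mathcal C(\theta)=\min\Big\{\int_0^\theta|\dot\gamma|^2dr:\ \gamma_0=x_{\rm i},\ \gamma_\theta=x_{\rm f},\ \int_s^ta(\gamma_r)\,dr\le\tfrac12\ \text{ for all }s<t\Big\}.\tag{4}$$

A fast straight path followed by a rest is feasible, and the minimum exists by compactness. With $a_+=\max(a,0)$, define also

$$\ell(x,y)=\inf_{\gamma:\,x\to y}\int\sqrt{a_+(\gamma)}\,|d\gamma|,\qquad\Lambda=\inf\sum_{j=1}^n\ell(A_{j-1},A_j)^2 .\tag{5}$$

The second infimum is over finite chains of phases with $x_{\rm i}\in A_0$ and $x_{\rm f}\in A_n$.

**Theorem 1.** *Assume (H1)–(H3). Let $W_*$ be the infimum of $W_{\rm ex}$ at duration $\tau=\tau(\beta)$, taken either over all admissible protocols or over harmonic ones only. Let $\beta\to\infty$.*

*(a) If $\tau/L\to\theta\in(0,\infty)$ and the gap inequality holds on all of $\mathbb R^d$, then $LW_*\to\mathcal C(\theta)$.*

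*(b) If $\tau/L\to\infty$ and $\ln\tau=o(\beta/L)$, then*

$$W_*=\frac{2\Lambda+o(1)}{\ln\beta}.\tag{6}$$

Without the constraint, the unique minimizer of (4) is the straight line at constant speed. Hence, with $\Delta x=x_{\rm f}-x_{\rm i}$, the strong-trap value $|\Delta x|^2/\tau$ is asymptotically attainable in (a) exactly when

$$\theta\,\max_{0\le s\le t\le1}\int_s^ta(x_{\rm i}+r\Delta x)\,dr\le\tfrac12 .\tag{7}$$

We will see that $\Lambda>0$ exactly when $x_{\rm i}$ and $x_{\rm f}$ lie in different phases. This happens when $k\le k_{\rm c}$, where $k_{\rm c}$ is the infimum, over paths joining them, of the largest value of $-h_1$ along the path.

For longer durations, take $d=1$ and $x_{\rm i}<x_{\rm f}$, and put $\Phi=V+kx^2/2$. This function touches its convex envelope at $x_{\rm i}$ and $x_{\rm f}$. Between them, it lies strictly above the envelope on finitely many intervals $J_1,\dots,J_n$. On each of these the envelope is a common tangent.

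Call the barriers *simple* if each such tangent touches $\Phi$ at only two points and each $J_j$ contains only one component $I_j$ of $\{a>0\}$. Let $E_j$ be the greatest height of $\Phi$ above the tangent on $J_j$. This is the activation energy when the two adjacent wells coexist. Let $\ell_j=\int_{I_j}\sqrt a\,dx$.

**Theorem 2.** *Let $d=1$, assume (H1), (H3), and simple barriers, and consider harmonic protocols. Suppose that $\tau/L\to\infty$ and $\epsilon\ln\tau\to\alpha\in[0,\infty)$, where $\alpha\ne E_j$ for all $j$. Then*

$$LW_*\to2\sum_{j:\,E_j>\alpha}\ell_j^2 .\tag{8}$$

*If some $E_j>\alpha$, there is also a $c>0$ such that, for large $\beta$, every protocol with constant stiffness and nondecreasing $f_t$ on $(0,\tau)$ has $W_{\rm ex}\ge c$.*

Below, $c$ and $C$ are positive constants independent of $\beta$. "With high probability" means with probability tending to one.

For any event $E$, the entropy inequality gives $p_\tau(E)\le[D_{\rm KL}(p_\tau\|\pi_{\rm f})+\ln2]/\ln[1/\pi_{\rm f}(E)]$. Thus $W_{\rm ex}\to0$ implies $X_\tau\to x_{\rm f}$ in probability. Our lower bounds use only this convergence, and they bound $Q\le W_{\rm ex}$. The same limits therefore govern $Q$ when the final distribution, rather than the final trap, is required to concentrate at $x_{\rm f}$.

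*Designed protocols.*—We first prove the upper bounds in Theorem 1. Suppose $\liminf\tau/L\ge\theta$. Take a minimizer of (4), speed it up slightly, and replace it by a fine piecewise-linear interpolation. The resulting polygon has duration less than $\theta$ and action arbitrarily close to $\mathcal C(\theta)$. It satisfies the constraint with $\frac12-3\nu$ in place of $\frac12$, for some $\nu\in(0,\frac16)$.

Stretch time by the factor $L$, call the result $\gamma_t$, and apply

$$K_t=kI,\qquad f_t=\dot\gamma_t+\nabla V(\gamma_t)+k\gamma_t .\tag{9}$$

This is the trap-center rule of Ref. [2], applied to a different path. When the path ends, switch to the final trap and hold it.

The deviation $Z=X-\gamma$ satisfies $dZ=-M_tZ\,dt+\sqrt{2\epsilon}\,dB$, where $M_t$ is bounded and symmetric and $M_t\ge-[a(\gamma_t)+C|Z|]I$. Thus $\tilde Z=Z-\sqrt{2\epsilon}B$ obeys

$$\frac{d}{dt}|\tilde Z|\le[a(\gamma_t)+C|Z|]\,|\tilde Z|+C\sqrt\epsilon\,|B_t| .$$

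With probability at least $1-C\epsilon$, we have $|Z_0|\le\sqrt\epsilon L^2$ and $|B_t|\le L^2$ along the whole path. On this event, until $|Z|$ reaches $\epsilon^\nu$, Grönwall's inequality gives

$$|Z_t|\le C\sqrt\epsilon\,L^3e^{(1/2-3\nu)L}=CL^3\epsilon^{3\nu}.$$

Hence $|Z|$ never reaches $\epsilon^\nu$. Since $f_t$ is bounded, (H1) bounds $\langle|X_t|^4\rangle$ uniformly in time. It follows that $\langle|Z_t|+|Z_t|^2\rangle\le C\epsilon^\nu$.

The controls have total variation $O(1)$, including their jumps. Evaluating the work on $\gamma$ instead of $X$ therefore makes an error $O(\epsilon^\nu)$. Since $\dot\gamma=-\nabla U_t(\gamma)$, the chain rule gives

$$W=U_{\rm f}(x_{\rm f})-U_{\rm i}(x_{\rm i})+\int|\dot\gamma_t|^2dt+O(\epsilon^\nu).\tag{10}$$

Laplace's method gives $\Delta F=U_{\rm f}(x_{\rm f})-U_{\rm i}(x_{\rm i})+O(\epsilon)$. Hence $\limsup LW_*\le\mathcal C(\theta)$.

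For part (b) it remains to show that $\limsup_{\theta\to\infty}\mathcal C(\theta)\le2\Lambda$. Choose a nearly optimal chain in (5), and nearly optimal polygonal curves between consecutive phases. For one such curve and small $\eta>0$, put $l=\int\sqrt{a_++\eta}\,|d\gamma|$ and move at speed

$$|\dot\gamma|=2l\sqrt{a_+(\gamma)+\eta}.\tag{11}$$

Then $\int a_+\,dr\le\frac12$ along the curve, and its action is $2l^2$.

Phases are open and connected, so these curves can be joined to each other and to the endpoints by paths inside phases. Traverse each joining path so slowly, resting if necessary, that its action is negligible and $\int a\,dr\le-\frac12$ along it. Any time interval that meets $m$ crossings contains $m-1$ whole joining paths, so the constraint in (4) holds. The total action can be made arbitrarily close to $2\Lambda$.

*Lower bound on dissipation.*—A general protocol need not keep the distribution near one path, so we assign a cost to each trajectory. Define

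$$\mathcal A[s,t]=\int_s^t|v(X_r,r)|^2dr,\qquad R_t=X_t-X_0-\int_0^tv(X_r,r)\,dr .$$

Then $\mathcal A\equiv\mathcal A[0,\tau]$ has mean $Q$.

We use the time-reversal theorem for diffusions [14]. For a Lipschitz drift $b$, constant noise $\sqrt{2\epsilon}$, and a smooth positive density, the reversed process is a diffusion with the same noise and with drift $-b+2\epsilon\nabla\ln p$. Averaging the forward and backward equations, as in the decomposition of Lyons and Zheng [15], gives $R=\sqrt{\epsilon/2}\,(B+\hat B)$, where $\hat B$ also has the law of a Brownian motion. The two need not be independent, but a union bound gives, for every protocol,

$$P\big(\operatorname{osc}_{[s,s+T]}R>\delta\big)\le Ce^{-c\beta\delta^2/T}.\tag{12}$$

Here osc is the diameter of the range, and time intervals are truncated at $\tau$. On intervals much shorter than $\beta$, the trajectory is thus close to a path whose action is $\mathcal A[s,t]$.

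The next lemma limits how long a trajectory can follow an unstable path. Its comparison of two trajectories resembles the argument for escape from saddles in Ref. [16].

**Lemma 1.** *There are $\delta_0$ and $C$, independent of the admissible protocol, with the following property. Let $\delta\le\delta_0$ and $T\ge1$. Let $\gamma$ be a polygon on $[s,s+T]$ with $|\dot\gamma|\le\delta$, along which $h_2-h_1\ge\kappa+g/2$. Then, for every $x$,*

$$P\big(\sup|X-\gamma|\le\delta\ \big|\ X_s=x\big)\le C\exp\Big[\frac L2-\int_s^{s+T}a(\gamma_t)\,dt+C\delta T\Big].\tag{13}$$

*Proof.* Set $s=0$. Let $e_t$ be a continuous unit eigenvector for $h_1(\gamma_t)$. The gap gives $|\dot e|\le C\delta$. Write

$$B_t=B_t^\perp+\xi\int_0^{\min(t,1)}e_r\,dr,\qquad\xi=\int_0^1e_r\cdot dB_r .$$

The variable $\xi$ is standard normal and independent of $B^\perp$.

Fix $B^\perp$, and suppose that two values $\xi>\xi'$ both keep the trajectory within $\delta$ of $\gamma$. The difference $z$ of the two trajectories satisfies $z_0=0$ and

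$$\dot z=-[\nabla\nabla^\top V(\gamma_t)+\bar K_t+O(\delta)]z+b_te_t,\qquad b_t=\sqrt{2\epsilon}\,(\xi-\xi')\,\mathbf 1_{t\le1}.$$

Here $\bar K_t$ is the average trap Hessian on the segment between the trajectories. It belongs to $\mathcal K$ by convexity. Let $k_t\le k$ be its largest eigenvalue.

Write $z=ue+w$ with $w\perp e$, and set $D=u^2-|w|^2$. For any symmetric $M$,

$$(ue-w)^\top M(ue+w)=u^2e^\top Me-w^\top Mw .$$

With $\rho=C\delta$ absorbing the error term and the rotation of $e$, we obtain

$$\begin{aligned}\tfrac12\dot D&\ge-(h_1+k_t)u^2+(h_2+k_t-\kappa)|w|^2-\rho(u^2+|w|^2)+b_tu\\&=-(h_1+k_t+\rho)D+(h_2-h_1-\kappa-2\rho)|w|^2+b_tu .\end{aligned}$$

The coefficient of $|w|^2$ in the last line is nonnegative for small $\delta_0$. For $d=1$, $w$ is absent.

Since $z=b_0te_0+O(t^2)$, both $D$ and $u$ are positive for small $t>0$. While $D>0$ we have $u\ge\sqrt D$, and so

$$\frac{d}{dt}\sqrt D\ge[a(\gamma_t)-\rho]\sqrt D+b_t .$$

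Thus $D$ stays positive, and

$$2\delta\ge\sqrt{D_T}\ge c\sqrt\epsilon\,(\xi-\xi')\exp\int_0^T[a(\gamma_t)-\rho]\,dt .$$

This bounds the diameter of the set of successful values of $\xi$. The Gaussian density is bounded, so (13) follows. ∎

Given $M$ and $\delta$, call an interval $[s,t]$ *tame* if $\mathcal A[s,t]\le M/L$ and $\operatorname{osc}_{[s,t]}R\le\delta$.

**Lemma 2.** *Fix $M,\Theta,\nu>0$, and then a sufficiently small $\delta$. Uniformly in the protocol, $s$, and $x$, the following event has probability at most $C\epsilon^{\nu/2}$ given $X_s=x$: there exist $s\le t_1<t_2\le s+\Theta L$ such that $[s,t_2]$ is tame, the gap inequality holds at $X_t$ throughout $[t_1,t_2]$, and $\int_{t_1}^{t_2}a(X_t)\,dt\ge(\frac12+\nu)L$.*

*Proof.* On this event, consider the path $r\mapsto\int_s^{\min(s+rL,\,t_2)}v(X_t,t)\,dt$ on $[0,\Theta]$. It starts at zero and has action at most $M$. By the Arzelà–Ascoli theorem, the set of all such paths has a finite $\delta$-net of polygons, independent of $\beta$ and $x$.

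Round $t_1$ and $t_2$ inward to the grid $s+\delta L\mathbb N$. Between the rounded times, $X$ stays within $2\delta$ of one of boundedly many deterministic polygons, each with speed $O(1/L)$. Since $a$ and the $h_i$ are bounded and Lipschitz, that polygon has gap at least $\kappa+g/2$ and satisfies

$$\int a\,dt\ge[\tfrac12+\nu-C\delta(1+\Theta)]L .$$

Apply Lemma 1 and the Markov property to each such polygon, and sum. ∎

*Proof of the lower bound in Theorem 1(a).* We may assume $W_{\rm ex}\to0$. Fix $0<M<\mathcal C(\theta)$. There is a $\nu>0$ with the following property: every path on $[0,\theta]$ with action at most $M+\nu$ and endpoints within $\nu$ of $x_{\rm i}$ and $x_{\rm f}$ has $\int_s^ta\,dr\ge\frac12+2\nu$ for some $s<t$. Otherwise a uniform limit of such paths would be feasible in (4) with action at most $M$.

In probability, $X_0\to x_{\rm i}$, $X_\tau\to x_{\rm f}$, and $\operatorname{osc}_{[0,\tau]}R\to0$. Apply the property above to $X-R$, rescaled to $[0,\theta]$. Up to an event of vanishing probability, $\mathcal A\le M/L$ then implies the event of Lemma 2 with $s=0$ and $\Theta=\theta+1$. Hence $P(\mathcal A\le M/L)\to0$, and $\liminf LQ\ge M$. ∎

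A longer protocol can attempt a crossing so many times that a direct union bound fails. The remedy is that each attempt dissipates energy. We state the result for a subset of times, as needed for Theorem 2.

**Lemma 3.** *Suppose $Q\le M/L$, and fix $0<\eta<\min(g,\frac14)$. Divide $[0,\tau]$ into cells of length $\eta L$. Let $\mathcal T$ be a deterministic union of $N$ cells, with $\ln N=o(\beta/L)$. With high probability, either $\mathcal A>M/L$, or every interval $[s,t]\subset\mathcal T$ on which $a(X)\ge\eta$ satisfies $t-s\le2L/\eta$ and*

$$\ell(X_s,X_t)\le\sqrt{(\tfrac12+C\eta)\,L\,\mathcal A[s,t]}+C\eta .\tag{14}$$

*The constant $C$ in (14) does not depend on $\eta$ or $M$.*

*Proof.* Put $T=L/\eta$, and take $\delta\le\eta^2$ small enough for Lemma 2 with $\nu=\eta$ and $\Theta=1/\eta$. Let $\mathcal S$ be the set of left endpoints of the cells of $\mathcal T$. By (12),

$$\sum_{s\in\mathcal S}P\big(\operatorname{osc}_{[s,s+2T]}R>\delta/2\big)\to0 .\tag{15}$$

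Suppose $a(X_s)\ge\eta$ and $s+T\le\tau$. Apply Lemma 1 to the constant path at $X_s$, decreasing $\delta$ so that $C\delta T\le L/4$. With conditional probability at least $\frac12$, the trajectory moves farther than $\delta$ within time $T$. Unless $R$ oscillates by more than $\delta/2$, this requires $\mathcal A[s,s+T]\ge\delta^2/(4T)$. Markov's inequality gives

$$\tfrac12P(a(X_s)\ge\eta)\le\frac{4T}{\delta^2}\int_s^{s+T}\sigma_t\,dt+P\big(\operatorname{osc}_{[s,s+T]}R>\delta/2\big).$$

Each instant lies in at most $\eta^{-2}+1$ of these intervals, and at most that many points of $\mathcal S$ exceed $\tau-T$. Since $TQ\le M/\eta$,

$$\sum_{s\in\mathcal S}P(a(X_s)\ge\eta)=O(1).\tag{16}$$

The expected number of attempts is therefore bounded. By (16) and Lemma 2, the probability that some $s\in\mathcal S$ has $a(X_s)\ge\eta$ and is followed by the event of that lemma is $O(\epsilon^{\eta/2})$. Discard this event and those in (15), and assume $\mathcal A\le M/L$.

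Let $[s,t]\subset\mathcal T$ have $a(X)\ge\eta$, and let $s'$ be the first grid point at or after $s$. If $s'<t$, then $s'\in\mathcal S$. If the integral of $a(X)$ from $s'$ reached $(\frac12+\eta)L$ by time $t$, it would do so by time $s'+T$, which we have excluded. Hence

$$\int_s^ta(X_r)\,dr\le(\tfrac12+C\eta)L,\qquad t\le s'+T .$$

In particular $t-s\le2T$, and $[s,t]$ lies in one of the intervals in (15).

The path $Y_r=X_r-(R_r-R_s)$ is within $\delta\le\eta^2$ of $X$ on $[s,t]$. Thus $\int_s^ta_+(Y)\,dr\le(\frac12+C\eta)L$, with a larger $C$. The action of $Y$ is $\mathcal A[s,t]$, so the Cauchy–Schwarz inequality applied to $\int\sqrt{a_+(Y)}\,|\dot Y|\,dr$ gives (14). ∎

*Proof of the lower bound in Theorem 1(b).* We first label each point of $\{a<g\}$ by a phase. If $a(x)>-g/2$, follow the flow of $-\nabla a/|\nabla a|^2$ from $x$ until $a=-g/2$; otherwise stay at $x$. By (H2) and (H3), the endpoint exists and depends continuously on $x$. Let $A(x)$ be its phase.

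This label is locally constant, equals the phase of $x$ when $a(x)<0$, and satisfies $\ell(x,A(x))\le a_+(x)^{3/2}/g$. A curve joining distinct phases must therefore reach $a=g$. Since $a$ is Lipschitz, distinct phases are at $\ell$-distance at least some $c>0$.

Suppose that $LQ\to q<M<2\Lambda$ along a sequence of protocols with $X_\tau\to x_{\rm f}$. Apply Lemma 3 with $\mathcal T=[0,\tau]$. With high probability, $X_0$ and $X_\tau$ lie in the phases of $x_{\rm i}$ and $x_{\rm f}$.

The label can change only across an excursion into $\{a>\eta\}$ that reaches $a=g$. By continuity there are finitely many such excursions. Those that change the label give disjoint intervals $[s_j,t_j]$ and a chain of phases with

$$\ell(X_{s_j},X_{t_j})\ge\ell(A_{j-1},A_j)-C\eta,\qquad\ell(A_{j-1},A_j)\ge c .$$

If $\mathcal A\le M/L$, then (14) gives $L\mathcal A[s_j,t_j]\ge(2-C\eta)\,\ell(A_{j-1},A_j)^2$. Summing gives $L\mathcal A\ge(2-C\eta)\Lambda$, which exceeds $M$ for small $\eta$. Hence $P(\mathcal A\le M/L)\to0$ and $q\ge M$, a contradiction. ∎

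*Activated crossing.*—We now prove Theorem 2. At exponentially long durations, (15) can fail for $\mathcal T=[0,\tau]$. We show that crossings are nevertheless confined to a deterministic set of times whose total length is polynomial in $\beta$. Steps 1–3 assume only that $Q\to0$ and $X_\tau\to x_{\rm f}$.

Fix $j$ with $E_j>\alpha$, choose $h\in(\alpha,E_j)$, and write $J_j=(x_-,x_+)$ and $I=I_j$. Subtract the common tangent from $\Phi$, so that $\Phi\ge0$ and $\Phi(x_\pm)=0$. These two minima are nondegenerate, since a degenerate minimum would have $a=a'=0$, contrary to (H3). On $J_j$, the derivative $\Phi'$ rises from zero, falls across $I$, and rises back to zero. So $\Phi$ has a single maximum $z\in I$ there, with $\Phi(z)=E_j$.

*Step 1: the barrier top is rarely occupied.* Choose closed intervals $H_-\subset(x_-,\inf I)$ and $H_+\subset(\sup I,x_+)$ of positive length on which $\Phi<E_j-h$. Let $G=[z-\delta,z+\delta]\subset I$. For small $\delta$ and every $x\in G$,

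$$\begin{aligned}\Phi'(y)&\le\Phi'(x)&&\text{for }x\le y\le\max H_+,\\\Phi(y)-\Phi(x)-\Phi'(x)(y-x)&\le-h&&\text{for }y\in H_+ .\end{aligned}$$

Recall that $U_t''\le\Phi''$. If $U_t'(x)\le0$, it follows that $U_t(y)-U_t(x)$ is at most $-|U_t'(x)||y-x|$ on $[x,\max H_+]$ and at most $-h$ on $H_+$. If $U_t'(x)\ge0$, the mirror statements hold with $H_-$.

The function $\psi=\sqrt{p_t}$ satisfies $2\epsilon\psi'+U_t'\psi=-v\psi$. Integrate this equation from $x$ to a point of the downhill interval $H_\pm$ at which $p_t\le1/|H_\pm|$. The result is

$$\psi(x)\le Ce^{-\beta h/2}+\frac\beta2\int_{x_-}^{x_+}|v\psi|(y)\,e^{-\beta|U_t'(x)||y-x|/2}\,dy .$$

We have $\|v\psi\|_2^2=\sigma_t$. The Cauchy–Schwarz inequality and Young's convolution inequality give, respectively, for any $\rho>0$,

$$\begin{aligned}P(X_t\in G)&\le Ce^{-\beta h}+C\beta^2\sigma_t,\\P\big(X_t\in G,\ |U_t'(X_t)|\ge\rho\big)&\le Ce^{-\beta h}+C\rho^{-2}\sigma_t .\end{aligned}\tag{17}$$

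*Step 2: crossing requires the force to decrease.* Put $\rho=\frac\delta3\min_Ga$. For a sufficiently small constant $t_0>0$, the following hold with high probability:

1. The total time spent in $G$ is at most $\beta^2$.
2. The total time spent in $G$ with $|U_t'(X_t)|\ge\rho$ is at most $t_0/3$.
3. The trajectory moves at most $\delta/2$ in every interval of length $t_0$.

The first two follow by integrating (17), since $\tau e^{-\beta h}\to0$ and $Q\to0$. For the third, a displacement is at most $\sqrt{t_0\mathcal A}$ plus the oscillation of $R$. Here $\mathcal A\to0$ in probability. By (12), the probability that $R$ oscillates by more than $\delta/4$ on some such interval is at most $C(1+\tau/t_0)e^{-c\beta\delta^2/t_0}$, which vanishes for small $t_0$.

A *traverse* of a spatial interval is a time interval during which $X$ passes from its left end to its right end without leaving it. By properties 2 and 3, any traverse of $G$ contains a time $s$ in its first $t_0$ units and a later time $t$ in its last $t_0$ units such that

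$$|U_s'(X_s)|\le\rho,\qquad|U_t'(X_t)|\le\rho,\qquad X_t-X_s\ge\delta .\tag{18}$$

Each of $s$ and $t$ can be chosen from a set of measure at least $2t_0/3$.

Since $U_s''\le-\min_Ga$ on $G$, we have $U_s'(X_t)\le-2\rho$. The affine function $\varphi=U_t'-U_s'$ therefore satisfies

$$\varphi(X_t)\ge\rho .\tag{19}$$

At constant stiffness this reads $f_t\le f_s-\rho$. A traverse occurs with high probability, so no sequence of constant-stiffness protocols with nondecreasing $f_t$ can have $W_{\rm ex}\to0$. This proves the last assertion of Theorem 2.

*Step 3: changing the force dissipates energy.* Divide time into half-open windows of length $\beta^2$. Call a window *active* if $\int\sigma_r\,dr>\epsilon^6$ over it. The active windows are deterministic, and there are at most $\beta^6$ of them for large $\beta$. We claim that, given properties 1–3, every traverse of $G$ meets an active window.

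Suppose not. The traverse meets at most two windows, so $\int\sigma_r\,dr\le2\epsilon^6$ over it. We can then choose $s$ and $t$ in (18) with $\sigma_s,\sigma_t\le\epsilon^5$. The Benamou–Brenier inequality [17] bounds the Wasserstein distance between the two distributions:

$$\mathcal W_2(p_s,p_t)^2\le(t-s)\int_s^t\sigma_r\,dr\le2\epsilon^4 .$$

For any affine $\chi$ and $r\in\{s,t\}$, integration by parts gives

$$\langle\chi U_r'\rangle_r=\epsilon\chi'-\langle\chi v\rangle_r .\tag{20}$$

We use (20) three times.

First take $\chi=x-z$. By (18), $|U_r'(z)|\le C$, so (H1) gives $\langle(x-z)^2\rangle_r\le C$. The coefficients of $\varphi$ are also bounded.

Next take $\chi=x-m$, where $m$ and $\Sigma$ are the mean and variance at time $t$. This gives $\epsilon\le C\Sigma+\sqrt{\sigma_t\Sigma}$, so $\Sigma\ge c\epsilon$. Since $|X_t-m|\le C$, (19) implies

$$\langle\varphi^2\rangle_t=\varphi(m)^2+(\varphi')^2\Sigma\ge c\epsilon .$$

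Finally take $\chi=\varphi$ at both times:

$$\langle\varphi^2\rangle_t=\langle\varphi v\rangle_s-\langle\varphi v\rangle_t+\langle\varphi U_s'\rangle_s-\langle\varphi U_s'\rangle_t .$$

The derivative of $\varphi U_s'$ is at most $C(1+|x|)$ in magnitude, and the second moments are bounded. The right-hand side is therefore at most $C[\epsilon^{5/2}+\mathcal W_2(p_s,p_t)]\le C\epsilon^2$. For large $\beta$ this contradicts the preceding bound, which proves the claim.

*Step 4: the lower bound in (8).* Suppose $LQ\to q<M<2\sum_{E_j>\alpha}\ell_j^2$. Apply Lemma 3 with $\mathcal T$ the union of all cells that come within $\beta^2$ of an active window. There are $O(\beta^8)$ such cells.

For small $\eta$, the set $I^\eta=\{x\in I:a(x)\ge\eta\}$ is an interval containing $G$. With high probability there is a traverse of $I^\eta$, and by Step 3 it contains an instant in an active window.

Assume $\mathcal A\le M/L$. The part of this traverse within $\beta^2$ of that instant lies in $\mathcal T$, so it has length at most $2L/\eta<\beta^2$. Hence the whole traverse lies in $\mathcal T$ and obeys (14).

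Traverses of different barriers are disjoint in time, and the $\ell$-length of $I^\eta$ tends to $\ell_j$ as $\eta\to0$. For small $\eta$, summing (14) gives $L\mathcal A>M$. As before, $P(\mathcal A\le M/L)\to0$, contradicting $q<M$.

*Step 5: the upper bound in (8).* Keep the stiffness at $k$. Use (9) and (11) to cross the barriers with $E_j>\alpha$ and to travel between the remaining ones.

At a barrier with $E_j<\alpha$, stop the reference path at $x_-$. Set $f$ to the slope of the common tangent plus $L^{-2}$, and wait for a time $\tau/(2n)$. The resulting potential $U$ has its global minimum at a point $y=x_++O(L^{-2})$. It grows quadratically at infinity, and

$$U(x_-)-U(y)=O(L^{-2}),\qquad U(x)-U(y)\ge c\min(|x-y|^2,L^{-2}).$$

From any $x$ within $\epsilon^\nu$ of $x_-$, the mean time to reach $y$ is

$$\beta\int_x^y du\,e^{\beta U(u)}\int_{-\infty}^u dw\,e^{-\beta U(w)}\le e^{\beta[E_j+o(1)]}.$$

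The particle therefore reaches $y$ during the wait, except with exponentially small probability.

Let $\pi\propto e^{-\beta U}$. It gives weight at least $\frac13$ to each side of $y$, and weight at most $\epsilon$ to $\{|x-y|>\sqrt\epsilon L^2\}$. One-dimensional trajectories driven by the same noise keep their order. After it reaches $y$, we can therefore bracket the particle between two copies started from $\pi$ conditioned on either side of $y$. The law of each copy is at most $3\pi$ at all times.

Thus $|X-y|\le\sqrt\epsilon L^2$ at the end of the wait, with probability at least $1-C\epsilon$. This is the initial condition needed for (9). We resume with the first vertex of the next polygon moved from $x_+$ to $y$, which changes its rescaled action and constraint by $o(1)$.

No work is done during a wait. The jump of the reference path adds $U(x_-)-U(y)=O(L^{-2})$ to (10). The total duration is at most $\tau/2+O(L)\le\tau$. This completes the proof of Theorem 2. ∎

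*Rotary motor.*—The model of Ref. [2] has the landscape

$$V(x)=\frac{E_{\rm b}}2\Big(1-\cos\frac{2\pi x}{\Delta x_{\rm m}}\Big)+\frac{\Delta E}{\Delta x_{\rm m}}x .$$

Its critical stiffness is $k_{\rm c}=2\pi^2E_{\rm b}/\Delta x_{\rm m}^2$, the stick–slip threshold of the Prandtl–Tomlinson model of friction [18]. Take $0<k_-\le k<k_{\rm c}$, and drive the motor from $x_{\rm i}=0$ to $x_{\rm f}=n\Delta x_{\rm m}$.

Put $r=k/k_{\rm c}$, $\phi=2\pi x/\Delta x_{\rm m}-\pi$, and $\phi_0=\arccos r$. Then $a=k_{\rm c}(\cos\phi-r)$, and $\Phi=\frac{E_{\rm b}}2(\cos\phi+r\phi^2/2)$ up to an affine function. Assumptions (H1) and (H3) hold. The barriers are simple, with contact points $\pm\phi_*$ given by $\sin\phi_*=r\phi_*$ and $0<\phi_*<\pi$. The theorems give four regimes.

*Stokes regime.* By (7), the strong-trap dissipation $(n\Delta x_{\rm m})^2/\tau$ is asymptotically attainable at $\tau=\theta L$ exactly when

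$$\theta\le\theta_{\rm c}=\frac{n\pi}{2k_{\rm c}(\sin\phi_0-r\phi_0)}.\tag{21}$$

*Crossover.* For $\theta>\theta_{\rm c}$, the optimal speed in rescaled time and its cost are

$$w(x)=\sqrt{\mu_0+\mu_1a_+(x)},\qquad\mathcal C(\theta)=\int_{x_{\rm i}}^{x_{\rm f}}w\,dx .\tag{22}$$

The constants are fixed by $\int_{I_j}a\,dx/w=\frac12$ and $\int_{x_{\rm i}}^{x_{\rm f}}dx/w=\theta$. They exist because the first condition determines $\mu_1\ge0$ continuously as $\mu_0$ decreases from $(n\Delta x_{\rm m}/\theta_{\rm c})^2$ to zero, while the duration runs from $\theta_{\rm c}$ to infinity. The path is feasible because $\int a\,dx/w<0$ over a period.

To see that it is optimal, take any feasible path, and let $\mathcal I$ consist of one traverse of each $I_j$. Then

$$\int\dot\gamma^2+\mu_0\theta+\frac{n\mu_1}2\ \ge\ \int\big(\dot\gamma^2+\mu_0+\mu_1a\mathbf 1_{\mathcal I}\big)\ \ge\ 2\int w\,dx,$$

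with equality throughout for (22).

*Floor.* The activation energy at coexistence is $E_*=\frac{E_{\rm b}}2(1-\cos\phi_*-r\phi_*^2/2)$. When $\tau/L\to\infty$ and $\alpha<E_*$,

$$W_*\sim\frac{nE_{\rm b}}{\ln\beta}\Big[\int_{-\phi_0}^{\phi_0}\sqrt{\cos\phi-r}\;d\phi\Big]^2 .\tag{23}$$

*Activated regime.* When $\alpha>E_*$, thermal hopping removes the floor, and $W_*=o(1/\ln\beta)$.

For example, at half the critical stiffness the floor is about $1.32\,E_{\rm b}/\ln\beta$ per step, and $E_*\approx0.21\,E_{\rm b}$.

Along the designed protocol the trap center is $\lambda=x+V'(x)/k+O(1/L)$. The leading part has derivative $-a(x)/k$ with respect to $x$. The trap therefore moves backward while the motor moves forward through each unstable interval. Theorem 2 shows that at fixed stiffness, before the Kramers time, some backward motion is necessary for the dissipation to vanish. This gives a low-temperature mechanism for non-monotonic protocols of the kind found numerically in Ref. [10].

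*Discussion.*—A weak trap faces two competing demands. Drag favors a slow crossing, but thermal fluctuations of size $\beta^{-1/2}$ must not be amplified to order one. Balancing them gives a speed proportional to $\sqrt a$, so the designed protocol moves the system fastest where it is least stable. Each stable phase lets the fluctuations decay again, which is why (5) sums the squares of the separate crossing lengths.

When $\Lambda>0$, the resulting floor is smaller than the barrier height by only a logarithm, and it is much larger than $k_{\rm B}T$. Theorem 1 also shows that adding control parameters does not lower it. Under its assumptions, a harmonic trap held at maximum stiffness performs as well, to leading order, as an arbitrarily shaped potential with the same curvature limits.

These results are asymptotic in $\ln\beta$, and should not be read as quantitative predictions for barriers of a few $k_{\rm B}T$. The designed protocols do not need the gap assumption (H2), but our lower bounds do, and we have not determined the minimum when soft modes cross. When $\Lambda=0$, Eq. (6) gives only $W_*=o(1/\ln\beta)$. Durations exponential in $\beta$ remain open in higher dimensions and for anharmonic traps.
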